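# Oracle Efficiency from Imperfect Counterfactual Augmentation: The Sharp Exponent for the Number of Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Sun (2026) give asymptotic normality and oracle efficiency theorems for counterfactual data augmentation. They require each draw to remove the nuisance–outcome dependence completely, and to alter the features of interest with probability $o(n^{-1/2})$. We show that both requirements may fail by fixed amounts. Suppose a reversible augmentation leaves autocorrelation at least $\Lambda$ in the features of interest and at most $\Gamma<\Lambda$ in the nuisance. We apply it repeatedly and combine the losses with signed weights. With $N$ draws in total, the resulting estimator differs from the one based on ideal counterfactuals by $N^{-\omega/2}$, up to logarithms, where

$$\omega=\frac2\pi\arcsin\frac{\Lambda-\Gamma}{1-\Lambda\Gamma}.$$

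About $n^{1/\omega-1}$ draws per observation therefore restore the ideal limit law and, under correct specification, oracle efficiency. The exponent for the ideal limit law is optimal. With polynomially fewer draws, no adaptive procedure is uniformly root-$n$ consistent, even over Gaussian models with linearly entangled features.

## 1. Introduction

Counterfactual data augmentation trains a model on inputs whose nuisance features have been edited, so that spurious associations lose their predictive value (Kaushik et al., 2020). Zhou and Sun (2026), hereafter ZS, study it as an M-estimator, which they call SCDA. Their Theorem 2 gives a normal limit. Their Theorem 4 states that, in a correctly specified model, every valid augmentation matches an oracle that observes the features of interest.

These results ask for an almost perfect editor. The probability of damaging the features of interest must be $o(n^{-1/2})$ (ZS, Proposition 1). If nuisance dependence survives, point estimation gives way to a sensitivity interval that does not shrink with $n$. The two requirements also conflict: repeating an edit removes more of the nuisance, but damages more of what should be kept.

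This article replaces them by a comparison. The editor need only change the nuisance faster than it changes the features of interest. We make three contributions.

1. We recover the limit law of ideal SCDA, with consistent standard errors, when the editor has both defects at fixed levels (Theorem 1).
2. We obtain oracle efficiency and augmentation-invariance in the same setting (Theorem 2). This requires a penalty: Theorem 4 of ZS does not hold as stated for unpenalized SCDA, even with a perfect editor.
3. We show that the exponent of the number of draws in Theorem 1 is optimal, and that re-augmenting augmented inputs is unavoidable (Theorem 3).

Complete proofs are in the Supplement.

## 2. Methodology

### 2.1 Framework and Notation

The data are $n$ independent copies of $(Z,Y)$, where $Z=\Phi(X)$ and $(X,Y)\sim P_0$ takes values in a standard Borel space. The latent covariate $X=(X_1,X_2)$ consists of features of interest $X_1$ and a nuisance $X_2$. The measurable injection $\Phi$ is unknown. We identify functions of $z$ with functions of $x$.

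The augmentation is a Markov kernel $A$ on the covariate space. One *draw* applies it, with fresh randomness, to an original input or to the output of an earlier draw. The budget is $N=nm$ draws.

Let $\mu$ be an invariant law of $A$. The *ideal kernel* $\Pi$ keeps $X_1$ and samples $X_2$ from $\mu(\cdot\mid X_1)$. Taking $\mu=P_X$ gives the conditional generation of ZS, and $\mu=P_{X_1}\otimes P_{X_2}$ gives their permutation scheme. Both $A$ and $\Pi$ act on functions $g(x,y)$ with $y$ held fixed.

For a loss $\ell_\theta(z,y)$ indexed by a closed ball $\Theta\subset\mathbb R^d$, put

$$R(\theta)=\mathbb E\,\Pi\ell_\theta(X,Y),\qquad R_n(\theta)=\mathbb P_n\Pi\ell_\theta ,$$

where $\mathbb P_n$ is the sample average. Their minimizers are the SCDA estimand $\theta_0$ and the ideal SCDA estimator $\hat\theta_\Pi$. The latter is infeasible, because the analyst cannot simulate $\Pi$. Terms of the loss that do not involve $\theta$ may be dropped.

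### 2.2 The Filtered Estimator

Fix known constants $0\le\Gamma<\Lambda\le1$, and set

$$\omega=\frac2\pi\arcsin\frac{\Lambda-\Gamma}{1-\Lambda\Gamma},\qquad \delta_N=N^{-\omega/2}\log^2N .$$

We use a polynomial in $A$ that retains slowly changing components and removes quickly changing ones. The size of its coefficients governs the simulation noise.

**Lemma 1 (Filter).** *For all sufficiently large $t$ there is an explicit real polynomial $p(z)=\sum_{k=0}^Dp_kz^k$, with $D=\lceil2t^2\rceil$, such that*

$$\sup_{[-1,\Gamma]}|p|+\sup_{[\Lambda,1]}|p-1|\le C\sqrt t\,e^{-\omega t},\qquad |p|_1:=\sum_k|p_k|\le Ct\,e^{(1-\omega)t}.$$

*The constant $C$ depends only on $(\Lambda,\Gamma)$.*

*Proof.* See Section S1. ∎

Take $t=\frac12\log N$ and suppose $m\ge2D$. From each input $Z_i$, run $K=2\lfloor m/(2D)\rfloor$ independent augmentation chains $Z_i=Z_{ij}^{(0)},\dots,Z_{ij}^{(D)}$. This uses at most $N$ draws. For a function $g$, define

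$$\hat g_i=\frac1K\sum_{j=1}^K\sum_{k=0}^Dp_k\,g(Z_{ij}^{(k)},Y_i).\tag{1}$$

The *filtered estimator* $\hat\theta$ minimizes $\hat R(\theta)=n^{-1}\sum_i\hat\ell_i(\theta)$ over $\Theta$. Ordinary SCDA corresponds to $p(z)=z$.

### 2.3 Comparison with Related Estimators

Chen et al. (2020) analyze augmented M-estimators under group invariance. Von Kügelgen et al. (2021) identify content that is shared exactly by augmented views. Consistency penalties are studied by Heinze-Deml and Meinshausen (2021) and Yang et al. (2023). The latter obtain the risk of a reduced linear model under exact invariance, with an additional error term for misspecified augmentations. Bai et al. (2025) recover a linear nuisance subspace from noisy pairs, with guarantees for additive isotropic noise. Our results concern the ideal limit law for nonlinear representations, and the least number of draws that attains it.

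Several ingredients have precedents. Separating signals by time scale goes back to Molgedey and Schuster (1994) and Wiskott and Sejnowski (2002), and HaoChen et al. (2021) study augmentations spectrally. Adding further corruption in order to extrapolate it away is the idea of SIMEX (Cook and Stefanski, 1994). Fuchs (1978) related approximation on several sets to a critical value of a potential. Pairing a linear estimator with a two-point bound follows Donoho and Liu (1991). Complex analysis is used for such bias–variance problems in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

## 3. Asymptotic Properties

### 3.1 Assumptions

Write $\|\cdot\|_q$ for the norm of $L^q(\mu\otimes P_Y)$.

**Assumption 1 (Augmentation).** The kernel $A$ is reversible with respect to $\mu$. The law $P_0$ has a density $w$ with respect to $\mu\otimes P_Y$, and $\|w\|_2<\infty$.

Thus $A$ is a self-adjoint contraction of $L^2(\mu\otimes P_Y)$.

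**Definition 1 (Separation).** A function $g\in L^2(\mu\otimes P_Y)$ is *separated* if $\Pi g$ lies in the spectral subspace of $A$ for $[\Lambda,1]$, and $g-\Pi g$ lies in the spectral subspace for $[-1,\Gamma]$.

Separated functions form a closed subspace. If $A=\Pi$, every square-integrable function is separated with $(\Lambda,\Gamma)=(1,0)$.

**Example 1 (Corruption and incomplete resampling).** Suppose the law of the augmented $\tilde X_1$ given $X$ depends only on $X_1$, and $\mathbb P(\tilde X_1\ne X_1\mid X)\le\epsilon$. Suppose also that $\langle g,Ag\rangle\le\Gamma\|g\|_2^2$ whenever $\Pi g=0$, where $\Gamma<1-2\epsilon$.

Then $A$ preserves the range of $\Pi$ and hence, by self-adjointness, commutes with $\Pi$. On that range $A=(1-\epsilon)I+\epsilon A'$ for a reversible Markov operator $A'$. Every square-integrable function is therefore separated with $\Lambda=1-2\epsilon$.

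**Example 2 (Gaussian drift).** Let $\mu=N(0,I)$, and update each coordinate $V_j$ of $X$ by

$$\tilde V_j=\lambda_jV_j+\sqrt{1-\lambda_j^2}\,\varepsilon_j ,$$

with independent standard normal $\varepsilon_j$. Suppose $\lambda_j\ge\Lambda$ on $X_1$ and $\lambda_j\le\Gamma$ on $X_2$. Then functions affine in $x$ are separated. If all $\lambda_j\ge0$ and $\Lambda^2>\Gamma$, quadratic functions are separated with $\Lambda^2$ in place of $\Lambda$. Here every draw may alter $X_1$.

Fix an integer $s>d/2+2$, and let $\mathcal H$ be the Sobolev space $H^s(\Theta)$. It embeds continuously in $C^2(\Theta)$ and satisfies $\|fg\|_{\mathcal H}\le C\|f\|_{\mathcal H}\|g\|_{\mathcal H}$ (Adams and Fournier, 2003, Chapter 4). For $\mathcal H$-valued $g$, let $\|g\|_q$ denote the $L^q$ norm of $\|g\|_{\mathcal H}$.

**Assumption 2 (Loss).** Each $\ell_\theta$ is separated. The map $\ell:(x,y)\mapsto(\ell_\theta(x,y))_{\theta\in\Theta}$ is $\mathcal H$-valued, with $\|\ell\|_4<\infty$.

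**Assumption 3 (Identifiability).** The minimizer $\theta_0$ is unique and interior, and $H=\nabla^2R(\theta_0)$ is positive definite.

### 3.2 Asymptotic Normality and Variance Estimation

Let $B=\operatorname{Var}\{\Pi\nabla\ell_{\theta_0}(X,Y)\}$. The covariance in Theorem 2 of ZS, applied to the ideal kernel, is $\Sigma=H^{-1}BH^{-1}$.

**Theorem 1 (Equivalence with ideal SCDA).** *Suppose Assumptions 1–3 hold, $m\ge2D$ and $n\to\infty$.*

*(a) We have $\hat\theta-\hat\theta_\Pi=O_p(\delta_N)$.*

*(b) If*

$$\frac{N^\omega}{n\log^4N}\to\infty,\tag{2}$$

*then $\sqrt n(\hat\theta-\theta_0)\to_d N(0,\Sigma)$.*

*(c) Under (2), $\hat H^{-1}\hat B\hat H^{-1}\to_p\Sigma$, where $\hat H=\nabla^2\hat R(\hat\theta)$ and $\hat B=n^{-1}\sum_i\nabla\hat\ell_i(\hat\theta)\nabla\hat\ell_i(\hat\theta)^\top$.*

*Proof.* See Section S2. ∎

Condition (2) says that $\sqrt n\,\delta_N\to0$. It holds with $m=\lceil n^{1/\omega-1}(\log n)^{5/\omega}\rceil$. In Example 1, a 1% corruption rate with $\Gamma=0$ gives $1/\omega-1\approx0.15$. A 5% rate with $\Gamma=0.3$ gives about $0.63$.

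Ordinary SCDA can be inconsistent here however many draws it uses. In Example 2, take $Y=X_1+\varepsilon$ and a scalar $X_1$ with autocorrelation $\Lambda<1$. Least squares on $\tilde X_1$ converges to $\Lambda$ instead of $1$.

## 4. Efficiency under Correct Specification

Matching ideal SCDA does not by itself give oracle efficiency. Let $X_1,\varepsilon$ be independent standard normals, with $Y=X_1+\varepsilon$ and $X_2=X_1^3+\operatorname{sign}(\varepsilon)$. Replacing the sign by a fresh random sign is a valid augmentation. For the loss $(y-\theta_1x_1-\theta_2x_2)^2/2$, the model is correctly specified at $\theta_0=(1,0)$, and

$$H=\begin{pmatrix}1&3\\3&16\end{pmatrix},\qquad B=\begin{pmatrix}1&3\\3&15\end{pmatrix}.$$

Hence $\Sigma_{11}=103/49$, whereas regression on $X_1$ alone has asymptotic variance $1$. Parts (a) and (b) of Theorem 4 of ZS therefore need a further condition. We obtain their conclusion by adding a filtered consistency penalty.

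**Assumption 4 (Correct specification).**

1. The loss is $\ell(y,f_\theta(z))$, with $\ell$ twice continuously differentiable in its second argument.
2. Each $f_\theta$ is separated, and $f$ is $\mathcal H$-valued with $\|f\|_4<\infty$. The density $dP_X/d\mu$ is positive and bounded.
3. The predictor $f_{\theta_0}$ is a function of $X_1$. The residual $r=\partial_2\ell(Y,f_{\theta_0})$ is square integrable, and $\mathbb E[r\mid X_1]=0$.

Let $\hat f_i^{(1)}$ and $\hat f_i^{(2)}$ be the averages (1) over the first and second halves of the chains. Define

$$\hat{\mathcal C}(\theta)=\frac1n\sum_i\{f_\theta(Z_i)-\hat f_i^{(1)}(\theta)\}\{f_\theta(Z_i)-\hat f_i^{(2)}(\theta)\},\qquad 
\check\theta\in\arg\min_\Theta\,(\hat R+\tau_n\hat{\mathcal C}).$$

Let $S$ be the space of directions $v$ for which $v^\top\nabla f_{\theta_0}$ is almost surely a function of $X_1$. Let the columns of $Q$ be an orthonormal basis of $S$, and put

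$$U=Q^\top\nabla f_{\theta_0}(Z),\qquad H_1=\mathbb E[\partial_2^2\ell(Y,f_{\theta_0})\,UU^\top].$$

The estimator does not use $S$.

**Theorem 2 (Oracle efficiency and augmentation-invariance).** *Suppose Assumptions 1–4 and (2) hold. Let $\tau_n\to\infty$ with $\tau_n=o(\sqrt n)$ and $\tau_n\sqrt n\,\delta_N\to0$. Then*

$$\sqrt n(\check\theta-\theta_0)=-QH_1^{-1}\frac1{\sqrt n}\sum_{i=1}^nr_iU_i+o_p(1).\tag{3}$$

*The limiting covariance is $QH_1^{-1}\mathbb E[r^2UU^\top]H_1^{-1}Q^\top$. It does not depend on $A$, $\mu$, $\Lambda$ or $\Gamma$.*

*Proof.* See Section S3. ∎

Expansion (3) is that of the oracle empirical risk minimizer over a smooth submodel of predictors depending only on $X_1$, with tangent space $S$. For example, take $Z=MX$ with $M$ unknown and invertible, and $f_\theta(z)=\theta^\top z$. If no nonzero linear combination of $X_2$ is a function of $X_1$, this oracle is the regression of $Y$ on $X_1$ alone.

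## 5. Sharpness of the Number of Draws

Let $\mathcal P(\Lambda,\Gamma)$ consist of the following problems, in all finite dimensions:

- $(X,Y)$ is jointly Gaussian, with $X\sim N(0,I)$, $Y\sim N(0,1)$ and $|\operatorname{Cov}(X,Y)|^2\le1/2$;
- $Z=MX$ for an unknown orthogonal matrix $M$;
- the augmentation is as in Example 2.

Write $W$ for the first coordinate of $Z$. The target is $\theta_0=\mathbb E[Y\,\Pi W]$, the ideal SCDA least-squares slope of $Y$ on $W$.

This is also the estimand for the loss $\ell_\theta=\theta^2Y^2/2-\theta YW$ on $[-1,1]$. That loss satisfies Assumptions 1–3, with $\|w\|_2^2\le2$, $H=1$, $|\theta_0|\le2^{-1/2}$ and uniformly bounded $\|\ell\|_4$. The bounds of Section S2 therefore give $\hat\theta-\theta_0=O_p(n^{-1/2}+\delta_N)$ uniformly over $\mathcal P(\Lambda,\Gamma)$.

A *procedure* may be randomized, may choose each draw using everything observed so far, and may augment the same input many times. The *depth* of an input is the number of draws separating it from an original observation.

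**Theorem 3 (Lower bound).** *Let $0\le\Gamma<\Lambda<1$.*

*(a) There are $c>0$ and $n_0$, depending only on $(\Lambda,\Gamma)$, such that for all $N\ge n\ge n_0$, every procedure $\tilde\theta$ using at most $N$ draws satisfies*

$$\sup_{\mathcal P(\Lambda,\Gamma)}\mathbb P\left\{|\tilde\theta-\theta_0|\ge c\left(n^{-1/2}+\frac{N^{-\omega/2}}{\log N}\right)\right\}\ge\frac14 .$$

*(b) For each $k$ there is $c_k>0$ such that, for all $n$ and $N$, every procedure confined to depth at most $k$ satisfies $\sup_{\mathcal P(\Lambda,\Gamma)}\mathbb P\{|\tilde\theta-\theta_0|\ge c_k\}\ge1/4$.*

*Proof.* See Sections S4 and S5. ∎

The minimax rate is thus $n^{-1/2}+N^{-\omega/2}$, up to logarithms in the second term. Ideal inference is possible when $N^\omega\gg n\log^4N$. Uniform root-$n$ consistency is impossible when $N^\omega\ll n/\log^2N$. Part (b), with $k=1$, covers every estimator built from the one-shot draws used by ZS.

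## 6. Discussion and Conclusion

A gap between the rates at which an editor changes the two kinds of features is enough for oracle inference. The cost in draws is set by the single number $(\Lambda-\Gamma)/(1-\Lambda\Gamma)$. Some gap is needed: if $\Lambda=\Gamma$ in Example 2, a coordinate of interest and a nuisance coordinate with that autocorrelation can exchange roles without changing the observations.

**Scope of the assumptions.** The analyst must supply $\Lambda$ and $\Gamma$, and the kernel must not read $Y$. Reversibility, the density conditions and the additional smoothness and moments are not assumed by ZS. The first of these holds for their ideal permutation and conditional generation schemes.

**Scope of the lower bound.** Theorem 3 concerns guarantees that are uniform in the input dimension, and it leaves the power of the logarithm open. We do not claim that the same budget is necessary within Example 1 alone, or within the correctly specified models of Theorem 2.

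## Supplement

Constants $c,C>0$ may change from line to line.

### S1. Proof of Lemma 1

If $\Lambda=1$, then $\omega=1$ and $p(z)=\{(1+z)/2\}^D$ suffices. Assume $\Lambda<1$.

**A conformal coordinate.** Put

$$\gamma=\operatorname{artanh}\Lambda-\operatorname{artanh}\Gamma,\qquad 
\lambda(\zeta)=\tanh\frac{\zeta+\operatorname{artanh}\Lambda+\operatorname{artanh}\Gamma}{2}.$$

The map $\lambda$ sends the strip $|\operatorname{Im}\zeta|<\pi/2$ conformally onto the unit disc, with $\lambda(-\gamma)=\Gamma$ and $\lambda(\gamma)=\Lambda$.

On this strip, $J(\zeta)=\cosh\zeta/\cosh\gamma$ has positive real part. It belongs to $[1,\infty)$ exactly on the slits $(-\infty,-\gamma]$ and $[\gamma,\infty)$. Off the slits, the principal branch defines a holomorphic function

$$h(\zeta)=\frac2\pi\arccos J(\zeta).$$

It has three properties.

- **(H1)** We have $0<\operatorname{Re}h<1$. On the lines $\operatorname{Im}\zeta=\pm\pi/2$, the function $J$ is purely imaginary, so $\operatorname{Re}h=1$.
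- **(H2)** The boundary values on the two sides of either slit are $\pm(2i/\pi)\operatorname{arcosh}J$.
- **(H3)** The function $h$ is real on $(-\gamma,\gamma)$ and on the imaginary segment, and $h(\zeta)=\omega+O(|\zeta|^2)$ near zero.

For the last claim, $h$ is even, $\arccos(1/\cosh\gamma)=\arcsin(\tanh\gamma)$, and $\tanh\gamma=(\Lambda-\Gamma)/(1-\Lambda\Gamma)$.

**An approximate step function.** Let $\rho=1-1/t$. For the rest of this section, construct $\lambda$ and $h$ with $(\rho\Lambda,\rho\Gamma)$ in place of $(\Lambda,\Gamma)$. This changes $h(0)$ by $O(1/t)$, and the local bound in (H3) is uniform for large $t$. Define

$$F(z)=\cosh\{t\,h(\lambda^{-1}(z))\}.$$

Since $\cosh$ is even, (H2) shows that $F$ extends continuously across the slits. By Morera's theorem it is holomorphic on the disc. It satisfies $|F|\le e^t$ on the disc and $|F|\le1$ on $(-1,\rho\Gamma]\cup[\rho\Lambda,1)$. It is real on $(-1,1)$ and positive on $(\rho\Gamma,\rho\Lambda)$.

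Restricting the next integral to the image of $[-t^{-1/2},t^{-1/2}]$ and using (H3) gives

$$a:=\int_{\rho\Gamma}^{\rho\Lambda}F(x)\,dx\ge c\,t^{-1/2}e^{\omega t}.$$

Set $T(z)=a^{-1}\int_{\rho\Gamma}^zF=\sum_kT_kz^k$. Then $|T|\le2/a$ on $(-1,\rho\Gamma]$, and $|T-1|\le2/a$ on $[\rho\Lambda,1)$. Moreover $|T|\le2e^t/a$ on the disc, so Parseval's identity gives $(\sum_kT_k^2)^{1/2}\le2e^t/a$.

**Truncation.** Put $p_k=\rho^kT_k$ for $k\le D$. Since $1-\rho^2\ge1/t$ and $\rho^D\le e^{-2t}$, Cauchy–Schwarz yields

$$|p|_1\le\frac{2e^t\sqrt t}{a},\qquad 
\sup_{|z|\le1}|p(z)-T(\rho z)|\le\frac{2e^t\sqrt t\,\rho^D}{a}\le\frac2a .$$

Both claims follow from the lower bound on $a$. ∎

### S2. Proof of Theorem 1

**Lemma 2.** *Under Assumption 1, let $g$ be $\mathcal H$-valued, with $\|g\|_4<\infty$ and every $g_\theta$ separated. Write $(\Pi g)_i$ for the value of $\Pi g$ at observation $i$. Then*

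$$\hat g_i=(\Pi g)_i+b_i+\xi_i,$$

*where $b_i$ is a function of observation $i$, the $\xi_i$ are independent and centered given the data, and*

$$\mathbb E\|b_i\|_{\mathcal H}\le C\delta_N,\qquad \mathbb E\|\xi_i\|_{\mathcal H}^2\le Cn\delta_N^2 .$$

*The constant depends only on $\Lambda$, $\Gamma$, $\|w\|_2$ and $\|g\|_4$.*

*Proof.* The conditional mean of $\hat g_i$ is the value of $p(A)g$ at observation $i$. Let $b_i$ be the value of $(p(A)-\Pi)g$ there, and let $\xi_i$ be the remainder.

Point evaluations span a dense subspace of the dual of $\mathcal H$. Hence every coordinate of $g$ in an orthonormal basis of $\mathcal H$ is separated. Apply the spectral theorem and Lemma 1 coordinatewise to

$$(p(A)-\Pi)g=(p(A)-I)\Pi g+p(A)(g-\Pi g).$$

This gives

$$\|(p(A)-\Pi)g\|_2\le C\delta_N\|g\|_2.\tag{4}$$

Cauchy–Schwarz against $w$ proves the first bound.

Independence of the chains, and Cauchy–Schwarz within each chain, give

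$$v_i:=\mathbb E[\|\xi_i\|_{\mathcal H}^2\mid\text{data}]\le\frac{|p|_1}{K}\sum_k|p_k|\,\big(A^k\|g\|_{\mathcal H}^2\big)_i .\tag{5}$$

Since $A$ is a contraction, $\mathbb Ev_i\le|p|_1^2\|w\|_2\|g\|_4^2/K$. Finally $K\ge m/(2D)$, so

$$|p|_1^2/K\le Ct^4N^{1-\omega}/m\le Cn\delta_N^2.\qquad∎$$

**Part (a).** Lemma 2 gives $\mathbb E\|\hat R-R_n\|_{\mathcal H}\le C\delta_N$. Also $\mathbb E\|\Pi\ell\|_{\mathcal H}^2\le\|w\|_2\|\ell\|_4^2$, so $\|R_n-R\|_{\mathcal H}=O_p(n^{-1/2})$.

Both objectives therefore converge to $R$ in $C^2(\Theta)$, and both minimizers are consistent by Assumption 3. With probability tending to one, they are interior stationary points in a fixed ball on which $\nabla^2R_n\succeq H/2$. On this event,

$$|\hat\theta-\hat\theta_\Pi|\le C|\nabla R_n(\hat\theta)|=C|\nabla(R_n-\hat R)(\hat\theta)|=O_p(\delta_N).$$

**Part (b).** Taylor expansion of $\nabla R_n(\hat\theta_\Pi)=0$ gives

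$$\sqrt n(\hat\theta_\Pi-\theta_0)=-H^{-1}\sqrt n\,\mathbb P_n\Pi\nabla\ell_{\theta_0}+o_p(1).$$

The central limit theorem and part (a) prove the claim.

**Part (c).** Convergence in $C^2$ gives $\hat H\to_pH$. By Lemma 2,

$$\frac1n\sum_i\|\hat\ell_i-(\Pi\ell)_i\|_{\mathcal H}^2
\le2n\Big(\frac1n\sum_i\|b_i\|_{\mathcal H}\Big)^2+\frac2n\sum_i\|\xi_i\|_{\mathcal H}^2=O_p(n\delta_N^2)=o_p(1).$$

In addition, $|\nabla(\Pi\ell)_i(\hat\theta)-\nabla(\Pi\ell)_i(\theta_0)|\le C\|(\Pi\ell)_i\|_{\mathcal H}|\hat\theta-\theta_0|$. The estimated scores thus converge to the ideal scores in empirical mean square. The law of large numbers gives $\hat B\to_pB$. ∎

### S3. Proof of Theorem 2

Put $\Delta=f-\Pi f$ and $\mathcal C_n(\theta)=\mathbb P_n\Delta_\theta^2$. Then $\Delta_{\theta_0}=0$ almost surely. Since $P_X$ and $\mu$ are equivalent, $S$ is the kernel of $\Omega=\mathbb E[\nabla\Delta_{\theta_0}\nabla\Delta_{\theta_0}^\top]$.

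**Step 1: the penalty.** Apply Lemma 2 to each half of the chains. The two versions have the same $b_i$ and conditionally independent errors $\xi_i,\xi_i'$. Because $dP_X/d\mu$ is bounded, (4) and (5) give

$$\mathbb E\|b_i\|_{\mathcal H}^2\le C\delta_N^2,\qquad(\mathbb Ev_i^2)^{1/2}\le Cn\delta_N^2 .$$

We also have $\mathbb E\|\Delta_i\|_{\mathcal H}^4<\infty$. Expand

$$\hat{\mathcal C}-\mathcal C_n=\frac1n\sum_i\{-2\Delta_ib_i+b_i^2+b_i(\xi_i+\xi_i')-\Delta_i(\xi_i+\xi_i')+\xi_i\xi_i'\}.$$

By the product inequality in $\mathcal H$ and Cauchy–Schwarz, the first three terms have expected norms $O(\delta_N)$, $O(\delta_N^2)$ and $O(\sqrt n\,\delta_N^2)$. The last two are averages of independent centered variables. Their mean squared norms are at most

$$\frac Cn\mathbb E[\|\Delta_i\|_{\mathcal H}^2v_i]\le C\delta_N^2
\qquad\text{and}\qquad\frac Cn\mathbb Ev_i^2\le Cn\delta_N^4 .$$

By (2), $\|\hat{\mathcal C}-\mathcal C_n\|_{\mathcal H}=O_p(\delta_N)$. Consequently,

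$$\|(\hat R+\tau_n\hat{\mathcal C})-(R_n+\tau_n\mathcal C_n)\|_{C^2}=o_p(n^{-1/2}).\tag{6}$$

**Step 2: directions outside $S$.** Comparing the objective at $\check\theta$ and $\theta_0$, and using (6), gives

$$R_n(\check\theta)-R_n(\theta_0)+\tau_n\mathcal C_n(\check\theta)\le o_p(n^{-1/2})|\check\theta-\theta_0| .$$

Since $\mathcal C_n\ge0$, the estimator is consistent. With probability tending to one,

$$R_n(\check\theta)-R_n(\theta_0)\ge c|\check\theta-\theta_0|^2-O_p(n^{-1/2})|\check\theta-\theta_0| .$$

It follows that $u=\sqrt n(\check\theta-\theta_0)=O_p(1)$ and $n\mathcal C_n(\check\theta)=O_p(1/\tau_n)$. Taylor expansion also gives $n\mathcal C_n(\check\theta)=u^\top\Omega u+o_p(1)$. Therefore $u=QQ^\top u+o_p(1)$.

**Step 3: directions in $S$.** Both $\Delta_\theta$ and $Q^\top\nabla\Delta_\theta$ vanish at $\theta_0$. Hence

$$\tau_nQ^\top\nabla\mathcal C_n(\check\theta)=2\tau_n\mathbb P_n[\Delta_{\check\theta}\,Q^\top\nabla\Delta_{\check\theta}]=O_p(\tau_n/n)=o_p(n^{-1/2}).$$

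The first-order condition for $\check\theta$, together with (6), now gives

$$Q^\top Hu=-\sqrt n\,\mathbb P_nQ^\top\Pi\nabla\ell_{\theta_0}+o_p(1).$$

The variables $r$ and $U$ are functions of $(X_1,Y)$, so $Q^\top\Pi\nabla\ell_{\theta_0}=rU$. The term $\mathbb E[r\,\Pi\nabla^2f_{\theta_0}]$ in $H$ vanishes because $\mathbb E[r\mid X_1]=0$. Thus $Q^\top HQ=H_1$, which is positive definite. Substituting the conclusion of Step 2 proves (3). ∎

### S4. A Signed Measure with Small Moments

**Lemma 3.** *Let $\Lambda<1$. For all sufficiently large $t$ there is a finitely supported signed measure $\nu$ on $(-1,\Gamma]\cup[\Lambda,1)$, of total variation at most one, such that*

$$\sup_{k\ge0}\Big|\int x^k\,d\nu(x)\Big|\le Ce^{-t},\qquad \nu([\Lambda,1))\ge c\,t^{-1/2}e^{-\omega t}.$$

*Proof.* Use $\lambda$ and $h$ from Section S1, with the original parameters $(\Lambda,\Gamma)$. On $0\le\operatorname{Im}\zeta\le\pi/2$, define

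$$G(\zeta)=\exp\{-t\,h(\zeta)-\zeta^2\},$$

taking boundary values from above on the real axis. This function is continuous, holomorphic in the interior, and bounded in modulus by $Ce^{-(\operatorname{Re}\zeta)^2}$. On the upper edge, (H1) improves that bound by a factor $e^{-t}$.

Let $\nu_0$ be the image of $\operatorname{Im}G(x)\,dx$ under $\lambda$. Since $G$ is real on $(-\gamma,\gamma)$, the measure is carried by the required intervals. Its total variation is at most $\sqrt\pi$.

Shift the line of integration to the upper edge. Since $|\lambda|\le1$ throughout, uniformly in $k$,

$$\Big|\int x^k\,d\nu_0\Big|=\Big|\operatorname{Im}\int_{\mathbb R+i\pi/2}\lambda(\zeta)^kG(\zeta)\,d\zeta\Big|\le Ce^{-t}.$$

Cauchy's theorem on the right half of the same region gives

$$\nu_0([\Lambda,1))=\operatorname{Im}\int_0^\infty G(x)\,dx=\int_0^{\pi/2}G(iy)\,dy+O(e^{-t}).$$

By (H3), $G(iy)$ is positive, and it is at least $ce^{-\omega t}$ for $y\le t^{-1/2}$. As $\omega<1$, the right side is at least $ct^{-1/2}e^{-\omega t}$ for large $t$.

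Finally, divide each of the two intervals into finitely many subintervals of $|\nu_0|$-mass at most $e^{-t}$. Move the signed mass of each subinterval to one of its points. The function $x^k$ has variation at most $2$ on $[-1,1]$, so every moment changes by at most $2e^{-t}$. The mass of $[\Lambda,1)$ is unchanged. Dividing by $\sqrt\pi$ gives $\nu$. ∎

### S5. Proof of Theorem 3

**Step 1: two hypotheses.** Let $\nu=\sum_{j=1}^q\nu_j\delta_{\lambda_j}$ be supported on $(-1,\Gamma]\cup[\Lambda,1)$, with $\sum_j|\nu_j|\le1$. Let $X$ have coordinates $V_0,\dots,V_{q+L}$, where $L$ is chosen in Step 3. Coordinate $j\in\{1,\dots,q\}$ has autocorrelation $\lambda_j$, and all others have autocorrelation zero. The coordinates with autocorrelation at least $\Lambda$ form $X_1$.

Define vectors $\alpha,\beta$ by

$$\alpha_j=\sqrt{|\nu_j|/2},\quad\beta_j=\operatorname{sign}(\nu_j)\alpha_j\quad(1\le j\le q),\qquad 
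\alpha_0=\Big(1-\sum_{j=1}^q\alpha_j^2\Big)^{1/2},$$

with all other entries zero. Then $|\alpha|=1$, $\alpha_0^2\ge1/2$ and $|\beta|^2\le1/2$. Under hypothesis $\pm$, let

$$Y\sim N(0,1),\qquad X\mid Y\sim N(\pm Y\beta,\ I-\beta\beta^\top).$$

For every orthogonal $M$ with first row $\alpha^\top$, both problems belong to $\mathcal P(\Lambda,\Gamma)$. Their targets are

$$\theta_\pm=\pm\tfrac12\nu([\Lambda,1)).\tag{7}$$

**Step 2: a reduced experiment.** We may assume that the procedure makes exactly $N$ draws. Its choices form an ordered forest with $n$ roots and $n'=n+N$ nodes. Suppose first that it sees only the labels and the value of $W=\alpha^\top X$ at each node.

For a fixed forest, these values are Gaussian given the labels. A node of depth $k$ descending from observation $i$ has mean $\pm Y_ia_k$, where $a_k=\frac12\int x^k\,d\nu$. The covariance matrix is the same under both hypotheses. It dominates $I/2$, because $\alpha_0V_0$ contributes independent noise at every node. The conditional Kullback–Leibler divergence is therefore at most

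$$4n'\max_iY_i^2\ \sup_ka_k^2,\tag{8}$$

where the supremum is over the permitted depths.

The same bound holds for adaptive choices. For Gaussian laws with a common covariance, the divergence between the conditional laws of the next value does not depend on the earlier values. It depends only on the labels and the forest grown so far. Along any run, these divergences add up to the fixed-forest divergence of the final forest. The chain rule then gives (8).

Averaging over the labels, the divergence in the reduced experiment is at most

$$Cn'\log(2n)\sup_ka_k^2.\tag{9}$$

**Step 3: the other coordinates of $Z$.** Fix an orthogonal $M_0$ with first row $\alpha^\top$ that acts as the identity on the last $L$ coordinates. Give $M$ the prior $M=\operatorname{diag}(1,O)M_0$, with $O$ Haar distributed.

For a fixed forest, the observed coordinates other than $W$ form a matrix $O\Xi$ with $n'$ columns. Its law given the latent variables and labels depends only on the Gram matrix

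$$\Xi^\top\Xi=G_0+\mathcal W_L .$$

Here $G_0$ depends only on the coordinates $V_0,\dots,V_q$ at the nodes, and its law does not depend on $L$. The matrix $\mathcal W_L$ is an independent $n'\times n'$ Wishart matrix with $L$ degrees of freedom and identity scale.

For $L\ge n'$ and a fixed symmetric matrix $G_0$, the log density ratio of $\mathcal W_L+G_0$ to $\mathcal W_L$, evaluated at $\mathcal W_L$, is

$$\frac{L-n'-1}{2}\log\det(I-\mathcal W_L^{-1}G_0)+\frac12\operatorname{tr}G_0$$

whenever $\mathcal W_L\succ G_0$. As $L\to\infty$, we have $\mathcal W_L/L\to_pI$, so this expression tends to zero in probability. The total variation distance between the two laws hence tends to zero.

By dominated convergence over $G_0$, the full data for this forest are within $o(1)$ in total variation of surrogate data. In the surrogate, the extra coordinates are independent of the labels and the values of $W$. Their law depends on neither the hypothesis nor the forest.

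For fixed $n$ and $N$ there are finitely many ordered forests. Given its internal randomness, the event that a procedure grows a particular forest and returns a value in a particular set is an event in the data of that forest. The distance between its output laws on real and surrogate data is thus at most the sum of the fixed-forest distances. Choose $L$ so that this sum is at most $1/8$ under each hypothesis.

On surrogate data, the procedure is a randomized procedure in the reduced experiment. If (9) is at most $1/8$, Pinsker's inequality bounds the distance between its two surrogate output laws by $1/4$. The two real output laws, averaged over $M$, are then within $1/2$. The two open intervals of radius $|\theta_+|$ about $\theta_+$ and $\theta_-$ are disjoint, so

$$\sup_{\mathcal P(\Lambda,\Gamma)}\mathbb P\{|\tilde\theta-\theta_0|\ge|\theta_+|\}\ge\tfrac14.\tag{10}$$

**Step 4: choice of $\nu$.** For part (a), use Lemma 3 with $e^{2t}=C_1N\log N$. If $C_1$ is large enough, (9) is at most $1/8$. By (7),

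$$\theta_+\ge c(N\log N)^{-\omega/2}(\log N)^{-1/2}\ge cN^{-\omega/2}/\log N .$$

For the term $n^{-1/2}$, take $W=X_1$ scalar, with $\operatorname{Cov}(X_1,Y)=\pm cn^{-1/2}$, an independent nuisance, and the same kernel under both hypotheses. The original samples have divergence $O(c^2)$, and the draws add no information. The same two-point argument applies for small $c$. Taking the larger of the two bounds proves (a).

For part (b), choose $k+1$ distinct points $x_j\in(-1,\Gamma]$, with Lagrange basis polynomials $l_j$. Let $\nu$ be

$$\delta_\Lambda-\sum_jl_j(\Lambda)\delta_{x_j},$$

normalized to have total variation one. Then $a_0=\dots=a_k=0$, so (9) vanishes. By (7), $\theta_+$ is positive and does not depend on $n$ or $N$. Now apply (10). ∎
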